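# On the Order of Convergence of Primal-Dual Interior Point Linear Programming Algorithms with a Fixed Centering Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast a primal-dual interior point algorithm can converge if its centering parameter $\sigma\in(0,1)$ never changes and only the steplength is free. The value $\sigma=1/2$ turns out to be exceptional. With this value and a start near the central path, a safeguarded cycle of steplengths 1, 1 and almost 2 gives a polynomial algorithm. Its iterates converge three-step cubically to the analytic center of the solution set, hence with R-order at least $3^{1/3}$ per Newton system. No nondegeneracy assumption is needed. If the primal and dual solutions are unique, every other $\sigma$ allows R-order $2^{1/2}$. Both orders are best possible in the worst case, among all choices of steplengths that keep the iterates in a narrow neighborhood of the central path. Without uniqueness, R-superlinear convergence of the iterates within such a neighborhood can be guaranteed if and only if $\sigma\ge1/2$.

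**Keywords:** Linear programming, Primal-dual interior point algorithms, Centering parameter, Analytic center, Cubic convergence, R-order.

## 1 Introduction

We study the linear program

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\quad x\ge0, \tag{1.1}$$

with $A\in\mathbf R^{m\times n}$ of full row rank, together with its dual. A pair $z=(x,y)$ satisfies the *linear constraints* if $Ax=b$ and $y-c$ lies in the range of $A^T$. It is *strictly feasible* if also $x,y>0$. We assume throughout that such a pair exists. We write $e$ for the vector of ones, $\circ$ for the componentwise product, $[x]_i$ for a component and $\|\cdot\|$ for the Euclidean norm. The normalized duality gap is $\mu=x^Ty/n$.

A primal-dual algorithm in the sense of Kojima, Mizuno and Yoshise [4] moves along the Newton direction for the equation $x\circ y=\sigma\mu e$. Zhang, Tapia and Dennis [18, Theorem 3.3] found two ways for its duality gap to converge Q-superlinearly. Suppose that the iterates converge to a strictly complementary nondegenerate solution, and that the steps cover a fraction of the distance to the boundary that tends to one. Then it suffices either that $\sigma_k\to0$ or that the iterates converge along the central path. The second condition does not require centering to be phased out. Those authors gave no instance of it and doubted that it could be enforced. They also remarked that algorithms with constant $\sigma$ might have reasonable R-behavior.

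Later work developed the first possibility. The predictor-corrector algorithm of Mizuno, Todd and Ye [8] alternates $\sigma=0$ and $\sigma=1$. Its gap converges quadratically (Ye, Güler, Tapia and Zhang [16], Mehrotra [7]), which amounts to order $2^{1/2}$ per Newton system. Its iterates converge to the analytic center of the solution set (Gonzaga and Tapia [3]). Gonzaga [2] obtained Q-quadratic convergence from a safeguarded method with $\sigma_k\to0$. The behavior of the iterates was studied by Tapia, Zhang and Ye [13], Bonnans and Gonzaga [1], and Potra [10]. Higher orders are available from higher-order search directions [9, 12]. We know of no earlier algorithm that uses only the Newton direction, keeps $\sigma$ fixed, and has been proved to converge faster than linearly.

The central path consists of the strictly feasible pairs at which

$$\delta=\|x\circ y/\mu-e\|$$

vanishes. A sequence converges *along the central path* if $\mu_k\to0$ and $\delta_k\to0$. Let $\mathcal N(\beta)$ be the set of strictly feasible pairs with $\delta\le\beta$. The R-order of a sequence $z_k\to z_\infty$ is $\liminf_k\,(\ln(1/\|z_k-z_\infty\|))^{1/k}$.

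Our question is the following. Fix $\sigma$ and a sufficiently small $\beta>0$. What R-order can be guaranteed, from every start in $\mathcal N(\beta)$, by steplengths that keep the iterates in $\mathcal N(\beta)$? Theorems 3.1, 4.1 and 4.2 give these answers.

| Class of problems | $0<\sigma<1/2$ | $\sigma=1/2$ | $1/2<\sigma<1$ |
|---|---|---|---|
| Unique primal and dual solutions | $2^{1/2}$ | $3^{1/3}$ | $2^{1/2}$ |
| All problems | $1$ (R-linear) | $3^{1/3}$ | between $2^{1/3}$ and $2^{1/2}$ |

The superlinear rates come from an explicit algorithm that can be made to converge along the central path. The upper bounds hold even if the steplengths are chosen with knowledge of the solution. Since $3^{1/3}>2^{1/2}$, a method that always aims at half the current gap has a higher order per Newton system than the one established for the predictor-corrector algorithm. It does not reach the order two that is possible when centering is phased out.

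Several ingredients have precedents. The separation into large and small variables is used in [1, 3]. Shrinking neighborhoods are used by Luo, Sturm and Zhang [5]. Cycling through reciprocals of eigenvalues is the idea behind Richardson's iteration [17], and the maximization of $j^{1/j}$ is familiar from efficiency indices [14]. Tütüncü [15] showed that the continuous trajectories with fixed $\sigma$ converge to the analytic center, tangentially to the central path or to the optimal face depending on the parameter. Theorem 4.2 reflects the same phenomenon.

Section 2 sets up the framework and gives an identity that singles out $\sigma=1/2$. Section 3 proves the convergence rates and Section 4 the upper bounds. Section 5 contains concluding remarks.

## 2 An Algorithmic Framework with Fixed Centering

At a strictly feasible pair, the Newton direction $\Delta z=(\Delta x,\Delta y)$ is the unique solution of

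$$A\Delta x=0,\qquad \Delta y\in\operatorname{range}A^T,\qquad y\circ\Delta x+x\circ\Delta y=\sigma\mu e-x\circ y. \tag{2.1}$$

Since $\Delta x^T\Delta y=0$, a step of length $\alpha$ multiplies $\mu$ by

$$r=1-\alpha(1-\sigma). \tag{2.2}$$

The framework of [18] can be stated as follows.

**Algorithm 1** *Let $z_0$ be strictly feasible. For $k=0,1,\dots$, choose $\sigma_k\in[0,1)$ and any $\alpha_k>0$ for which $z_{k+1}=z_k+\alpha_k\Delta z_k$ is strictly feasible.*

Equivalently, $\alpha_k$ is a fraction $\tau_k\in(0,1)$ of the steplength that reaches the boundary. It may exceed one, but (2.2) forces $\alpha_k<1/(1-\sigma_k)$.

We use one known fact [6, 11]. The central path has exactly one point for each $\mu>0$, and as $\mu\to0$ this point converges to a strictly complementary solution $z_*=(x_*,y_*)$, the analytic center of the solution set. Define the scaled large and small variables by

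$$[s]_i=\begin{cases}[x]_i/[x_*]_i,&[x_*]_i>0,\\ [y]_i/[y_*]_i,&[y_*]_i>0,\end{cases}\qquad\quad v=x_*\circ y+y_*\circ x.$$

Then $s\circ v=x\circ y$, and $z_*$ corresponds to $(s,v)=(e,0)$. These variables are used only in the analysis.

**Proposition 2.1** *There are a subspace $L\subset\mathbf R^n$ with $e\in L^\perp$ and a linear map $M:L^\perp\to L^\perp$ such that the linear constraints are equivalent to*

$$v\in L^\perp,\qquad s=e+f+Mv\quad\text{for some } f\in L.$$

*They imply $e^Tv=n\mu$. The primal and dual solutions are unique if and only if $L=\{0\}$.*

**Proof:** The vectors $(s-e,v)$ allowed by the linear constraints form an $n$-dimensional subspace $\mathcal V$. On this subspace,

$$(s-e)^Tv=(x-x_*)^T(y-y_*)=0.$$

Hence $e^Tv=s^Tv=n\mu$.

Let $L=\{f:(f,0)\in\mathcal V\}$, and let $K$ be the projection of $\mathcal V$ onto its second factor. If $f\in L$ and $(g,v)\in\mathcal V$, then $(g+f)^Tv=g^Tv=0$. Thus $L\perp K$, and counting dimensions gives $K=L^\perp$. Define $Mv$ as the unique $g\in L^\perp$ with $(g,v)\in\mathcal V$.

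On the central path, $s\circ(v/\mu)=e$ and $s\to e$. Therefore $v/\mu\to e$, and $e\in K$. Finally, the optimal pairs are exactly those with $v=0$ and $s=e+f\ge0$. □

For a pair that satisfies the linear constraints and has $\mu>0$, we write

$$v=\mu u,\qquad u=e+d,\qquad \rho=\|d+f\|,\qquad E=\mu+\|f\|.$$

Here $d\in L^\perp$, so $\rho^2=\|d\|^2+\|f\|^2$. The vector $d$ measures the imbalance of the small variables, and $f$ measures the displacement parallel to the optimal face. At strictly feasible pairs, $u>0$ and $e^Tu=n$. Consequently $\|u\|,\|d\|\le n$, and $E$ lies between two positive constant multiples of $\|z-z_*\|$.

The next result shows that superlinear convergence with fixed centering does occur, on every problem.

**Proposition 2.2** *The set $\mathcal T$ of strictly feasible pairs with $d=0$ is nonempty. If $z\in\mathcal T$ and $\sigma=1/2$, then*

$$\Delta z=\tfrac12(z_*-z).$$

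*If $z_0\in\mathcal T$ and $\sigma_k\equiv1/2$, then Algorithm 1 gives $z_{k+1}-z_*=(1-\tau_k)(z_k-z_*)$. If also $\tau_k\to1$, the convergence is Q-superlinear and along the central path.*

**Proof:** The pair with $v=\mu e$ and $s=e+\mu Me$ belongs to $\mathcal T$ for small $\mu>0$. For $z\in\mathcal T$,

$$y\circ(x_*-x)+x\circ(y_*-y)=v-2\,x\circ y=2\left(\tfrac12\mu e-x\circ y\right).$$

So $(z_*-z)/2$ solves (2.1). The ray in this direction stays in $\mathcal T$ until it meets the boundary at $z_*$, where $\alpha=2$. Hence $\alpha_k=2\tau_k$. On $\mathcal T$ we have $\delta=\|s-e\|$, which tends to zero as $z\to z_*$. □

The definition of $\mathcal T$ involves the unknown solution, so one cannot expect to start there. We shall see, however, that unit steps with $\sigma=1/2$ bring the iterates rapidly toward $\mathcal T$. This suggests a cycle of $p-1$ preparatory steps followed by one long step. We consider three settings.

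| Setting | Problems | $\sigma$ | $p$ | Preparatory steplengths | Radius $\beta>0$ |
|---|---|---|---|---|---|
| (A) | all | $1/2$ | 3 | $1,\ 1$ | $\beta\le1/8$ |
| (B) | unique solutions | in $(0,1)$ | 2 | $1$ | $\beta\le1/8$ |
| (C) | all | in $(1/2,1)$ | 3 | $1,\ 1/\sigma$ | $\beta\le\min(1-\sigma,2\sigma-1)/4$ |

**Algorithm 2** *Choose a setting, a pair $z_0\in\mathcal N(\beta)$, and radii $\beta_k\in[\beta/(k+1),\beta]$. Run Algorithm 1 with $\sigma_k\equiv\sigma$ in cycles of $p$ iterations, using the following steplengths.*

1. *In each of the first $p-1$ iterations of a cycle, use the corresponding preparatory steplength if it gives $z_{k+1}\in\mathcal N(\beta)$.*
2. *In the last iteration, use the largest $\alpha\ge1$ that gives $z_{k+1}\in\mathcal N(\beta_k)$ and $r_k\ge\min(\sigma,\mu_k^2)$, if there is one.*
3. *If the applicable rule supplies no steplength, use the largest $\alpha\le1$ that gives $z_{k+1}\in\mathcal N(\beta)$.*

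Each iteration solves one Newton system with one right-hand side. The lower bound on $r_k$ only prevents a step from landing exactly on a solution.

## 3 Cubic and Quadratic Convergence

From now on, $C$ and the constants in $O(\cdot)$ may depend on the problem and on the fixed parameters, but not on the iterate. The same applies to the threshold implied by "small $\mu$". The value of $C$ may change from line to line.

**Theorem 3.1** *Let $\{z_k\}$ be generated by Algorithm 2. Put $\nu=3$ in setting (A) and $\nu=2$ in settings (B) and (C). Then:*

1. *$\mu_{k+1}\le(1-\beta\sigma(1-\sigma)/n)\,\mu_k$ for all $k$.*
2. *$z_k\to z_*$, and for all sufficiently large multiples $k$ of $p$,*
$$\|z_{k+p}-z_*\|\le\frac{C}{\beta_{k+p-1}}\,\|z_k-z_*\|^\nu. \tag{3.1}$$
3. *The R-order is at least $\nu^{1/p}$. If $\beta_k\to0$, the convergence is along the central path.*

In setting (A) with $\beta_k\equiv\beta$, inequality (3.1) says that the convergence is Q-cubic from one cycle to the next. The proof uses two lemmas. The first compares $\delta$ with $\rho$.

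**Lemma 3.1** *Let $z$ satisfy the linear constraints, with $\mu>0$ small.*

1. *If $\rho\le1/10$, then $z$ is strictly feasible and $\delta\le1.05\rho+C\mu$.*
2. *If $z\in\mathcal N(1/8)$, then $\rho\le1.1\delta+C\sqrt\mu$.*

**Proof:** In the first case, $u=e+d$ and $s=e+f+\mu Mu$ are positive, and

$$s\circ u-e=d+f+d\circ f+\mu\,u\circ Mu.$$

The bound follows from $\|d\circ f\|\le\|d\|\|f\|\le\rho^2/2$.

In the second case, put $w=s\circ u$, whose components lie in $[7/8,9/8]$. We have $e^Tw=e^Tu=n$. Also $e^Ts=n+O(\mu)$, because $e\perp f$. With componentwise square roots,

$$S:=\|\sqrt s-\sqrt u\|^2=\|\sqrt w-e\|^2+O(\mu)\le0.27\delta^2+O(\mu).$$

Apply the identity $(a-a')^2=(\sqrt a-\sqrt{a'})^2\,[(\sqrt a-\sqrt{a'})^2+4\sqrt{aa'}]$ to each component. For small $\mu$ it gives

$$\|s-u\|^2\le4.3S\le1.17\delta^2+O(\mu).$$

Finally, $s-u=f-d+O(\mu)$ and $\|f-d\|=\rho$. □

The second lemma describes one step.

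**Lemma 3.2** *Let $z$ be strictly feasible with $\mu$ small, and assume $\rho\le1/4$ or $L=\{0\}$. There are $d'\in L^\perp$ and $f'\in L$ such that, for every $\alpha$ with $r>0$, the pair $z_+=z+\alpha\Delta z$ satisfies*

$$r\,d_+=(1-\alpha)d+\alpha(1-2\sigma)\mu Me+\alpha d',\qquad f_+=(1-\alpha\sigma)f+\alpha f'. \tag{3.2}$$

*Moreover, uniformly in $\sigma\in[0,1)$,*

$$\|d'+f'\|\le2\sigma\|d\|\|f\|+C\mu\|d\|+C|1-2\sigma|\,\mu E. \tag{3.3}$$

**Proof:** Let hats denote quantities at $z+\Delta z$. Write

$$\hat v=\mu(\sigma e+\tilde d),\qquad \tilde d=(1-2\sigma)\mu Me+d',\qquad \hat f=(1-\sigma)f+f'.$$

This defines $d'\in L^\perp$ and $f'\in L$. Since $v$ and $f$ are affine functions of $z$, (3.2) follows.

The last equation in (2.1) reads $v\circ(\hat s-s)+s\circ\hat v=\sigma\mu e$, where

$$\hat s-s=-\sigma f+f'+\mu M\tilde d-\mu M((1-\sigma)e+d).$$

For $g\in L$ and $h\in L^\perp$, define $T(g,h)=u\circ g+s\circ h+\mu\,u\circ Mh$. Dividing the equation by $\mu$ and substituting $s=e+f+\mu M(e+d)$ gives the exact identity

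$$T(f',\tilde d)=\sigma\,d\circ f+(1-2\sigma)\mu Me+\mu\big[(1-\sigma)Md+d\circ M((1-\sigma)e+d)\big].$$

Now

$$T(g,h)=g+h+d\circ g+f\circ h+O(\mu\|h\|).$$

In particular $T(0,Me)=Me+O(E)$, and therefore

$$T(f',d')=\sigma\,d\circ f+O(\mu\|d\|)+O(|1-2\sigma|\mu E).$$

By orthogonality and the Cauchy–Schwarz inequality, $\|d\circ g+f\circ h\|\le\rho\|g+h\|$. This term vanishes if $L=\{0\}$. Under either assumption, $\|T(g,h)\|\ge\|g+h\|/2$ for small $\mu$. This proves (3.3). □

Since $d'\perp f'$, inequality (3.3) bounds each of these vectors separately.

**Proof of Theorem 3.1:** We proceed in four steps.

*Step 1: the global rate.* Let $z\in\mathcal N(\beta)$. Divide the last equation in (2.1) componentwise by $\sqrt{x\circ y}$. The two terms on its left become orthogonal vectors whose componentwise product is $\Delta x\circ\Delta y$. This gives the standard estimate

$$\|\Delta x\circ\Delta y\|\le\frac{\|\sigma\mu e-x\circ y\|^2}{2(1-\beta)\mu}\le\frac{n(1-\sigma)^2+\beta^2}{2(1-\beta)}\,\mu\le n\mu.$$

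For $0\le\alpha\le\beta\sigma/n$, it follows that

$$\|x_+\circ y_+-\mu_+e\|\le(1-\alpha)\beta\mu+\alpha^2n\mu\le\beta\mu_+.$$

These pairs are positive by continuity in $\alpha$, so they lie in $\mathcal N(\beta)$. The maxima in rules 2 and 3 are taken over compact sets, since $r$ is bounded away from zero there. Thus the algorithm is well defined, stays in $\mathcal N(\beta)$, and has $\alpha_k\ge\beta\sigma/n$. Statement 1 follows from (2.2).

*Step 2: acceptance of the preparatory steps.* Consider a sufficiently late cycle, and number its iterates $0,\dots,p$. By Lemma 3.1, each has $\rho\le1.2\beta\le0.15$. By the same lemma, a trial point with $\rho\le0.8\beta$ belongs to $\mathcal N(\beta)$.

For a unit step, $r=\sigma$, and Lemma 3.2 gives

$$\|d_+\|\le2\|d\|\|f\|+C\mu,\qquad \|f_+\|\le(1-0.7\sigma)\|f\|+C\mu. \tag{3.4}$$

In every setting, either $\sigma\ge1/2$ or $f=0$. Hence $\rho_+\le0.65\rho+C\mu\le0.8\beta$, and the preparatory unit steps are accepted.

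In setting (C), inequality (3.4) gives $\|d_1\|\le1.44\beta^2+C\mu_0$. The next trial step has $\alpha=1/\sigma$ and $r=(2\sigma-1)/\sigma$. Thus

$$\|d_2\|\le\frac{\|d_1\|}{2\sigma-1}+C\mu_0\le0.36\beta+C\mu_0, \tag{3.5}$$

$$\|f_2\|\le2\|d_1\|\|f_1\|+C\mu_0\le2\beta^2\|f_0\|+C\mu_0. \tag{3.6}$$

So $\rho_2\le0.8\beta$, and this step is also accepted.

We next claim that, whichever rule determines the last step,

$$\|f_p\|\le\tfrac12\|f_0\|+C\mu_0. \tag{3.7}$$

In setting (B) this is trivial. In setting (A), any step has $\alpha<2$ and satisfies $\|f_+\|\le(1-0.35\alpha)\|f\|+C\mu$. The two unit steps therefore give (3.7). In setting (C), any step satisfies $\|f_+\|\le1.3\|f\|/(1-\sigma)+C\mu$. Then (3.7) follows from (3.6) and the restriction on $\beta$.

Statement 1 and (3.7) show that the values of $E_0$ in successive cycles tend to zero R-linearly. Within a cycle, $E_i\le CE_0$. Hence $z_k\to z_*$. If $\beta'$ denotes the radius used by rule 2 in the current cycle, then also $E_0/\beta'\to0$.

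*Step 3: the long step.* Put $G=\|d\|+|1-2\sigma|\mu$. Inequality (3.3) implies $\|d'+f'\|\le CEG$. We claim that

$$G_{p-1}\le CE_0^{\nu-1},\qquad |1-2\sigma|\,\|f_{p-1}\|\le CE_0^\nu. \tag{3.8}$$

In setting (A), each unit step gives $\|d_+\|=2\|d'\|\le CE\|d\|$, so $G_2\le CE_0^2$. The second inequality is trivial. In setting (B), $f=0$ and (3.4) gives $G_1\le C\mu_0$. In setting (C), (3.4) and the first inequality in (3.5) give $G_1,G_2\le CE_0$. Also $\|f_2\|=\|f_1'\|/\sigma\le CE_1G_1\le CE_0^2$. This proves (3.8).

Parametrize the last step by $r\in(0,\sigma]$, so that

$$\alpha=\frac{1-r}{1-\sigma}\ge1,\qquad 1-\alpha\sigma=\frac{1-2\sigma+\sigma r}{1-\sigma}.$$

By (3.2) and (3.8), there is a constant $C_1\ge1$ such that, for all these $r$,

$$r\|d_+\|\le C_1E_0^{\nu-1},\qquad E_+\le C(rE_0+E_0^\nu). \tag{3.9}$$

Let $\bar r=2C_1E_0^{\nu-1}/\beta'$. In late cycles, $\mu_{p-1}^2\le\bar r\le\sigma$. The step with $r=\bar r$ has $\rho_+\le\beta'/2+CE_0$. Since $E_0/\beta'\to0$, Lemma 3.1 places the resulting pair in $\mathcal N(\beta')$. Rule 2 therefore applies and selects some $r\le\bar r$. Now (3.9) gives $E_p\le CE_0^\nu/\beta'$, which is (3.1).

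*Step 4: the order.* Return to the original numbering. For large $j$ we have $E_{p(j+1)}\le C_2(j+1)E_{pj}^\nu$, with a constant $C_2\ge1$. The numbers $F_j=2C_2(j+1)E_{pj}$ tend to zero and eventually satisfy $F_{j+1}\le F_j^\nu$. Together with the bound on $E$ within a cycle, this gives R-order at least $\nu^{1/p}$.

After each preparatory step, (3.4) and (3.5) show that $\rho$ is bounded by a constant times the value of $E$ at the start of the cycle. After each late long step, $\delta_{k+1}\le\beta_k$. Thus $\delta_k\to0$ if $\beta_k\to0$. □

The proof uses two separate coincidences at $\sigma=1/2$. First, the term $(1-2\sigma)\mu Me$ in (3.2) disappears, so a second unit step gains a further order. Second, the multipliers $1-\alpha(1-\sigma)$ of $\mu$ and $1-\alpha\sigma$ of $f$ vanish at the same steplength. One long step therefore reduces both the gap and the error along the optimal face.

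## 4 Upper Bounds on the Order of Convergence

We now allow arbitrary steplengths. Consider the problem

$$\begin{aligned}\text{minimize}\quad&[x]_1+[x]_2+[x]_5\\ \text{subject to}\quad&[x]_1-[x]_2+[x]_3=1,\\ &[x]_2-[x]_1+[x]_4=1,\\ &[x]_5+[x]_6=1,\qquad x\ge0.\end{aligned} \tag{4.1}$$

Put $\xi=[x]_1-[x]_2$, $\chi=[y]_3-[y]_4$ and $\zeta=(\xi,\chi)$. The solutions $x_*=(0,0,1,1,0,1)$ and $y_*=(1,1,0,0,1,0)$ are unique. In the coordinates of Section 2,

$$v=([x]_1,[x]_2,[y]_3,[y]_4,[x]_5,[y]_6),\qquad s-e=Mv=(\chi,-\chi,-\xi,\xi,[y]_6,-[x]_5).$$

In particular $Me\ne0$, and $\|\zeta\|\le e^Tv=6\mu$ at strictly feasible pairs.

**Theorem 4.1** *For each $\gamma>0$ there is $\bar\mu\in(0,1)$ with the following property. Apply Algorithm 1 to (4.1), with $\mu_0\le\bar\mu$ and $\zeta_0\ne0$. Assume that, for all $k$,*

$$\sigma_k\ge\gamma\qquad\text{and}\qquad x_k\circ y_k\ge(\sigma_k+\gamma)\mu_ke. \tag{4.2}$$

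*Then:*

1. *$\{\mu_k\}$ does not converge to zero Q-superlinearly.*
2. *$\limsup_k\,(\ln(1/\mu_k))^{1/k}\le3^{1/3}$.*
3. *If $\sigma_k\equiv\sigma\ne1/2$, then $\limsup_k\,(\ln(1/\mu_k))^{1/k}\le2^{1/2}$.*

For constant $\sigma$, condition (4.2) holds throughout $\mathcal N(\beta)$ whenever $\beta<1-\sigma$, with $\gamma=\min(\sigma,1-\sigma-\beta)$. Almost every point of this neighborhood has $\zeta\ne0$. Since $\mu_k\le C\|z_k-z_*\|$, the bounds on the order apply to the iterates as well.

We again need two lemmas. Condition (4.2) implies $\sigma_k\le1-\gamma$, so $\alpha_k\le1/\gamma$. Define

$$\epsilon_k=\max(|1-\alpha_k|,\mu_k).$$

The first lemma shows that no steplength can cancel $\zeta$, because the full Newton step rotates it.

**Lemma 4.1** *If (4.2) holds at $z_k$ and $\mu_k$ is small, then $\|\zeta_{k+1}\|\ge C^{-1}\epsilon_k\|\zeta_k\|$. The constant and the threshold depend only on $\gamma$.*

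**Proof:** Drop the index $k$, and let $\hat\zeta=(\hat\xi,\hat\chi)$ be the value at $z+\Delta z$. Solve the first four complementarity equations in (2.1) for $[\hat x]_1,[\hat x]_2,[\hat y]_3,[\hat y]_4$, and subtract in pairs. The result is

$$\hat\xi+P_1\hat\chi=\tilde P_1\chi,\qquad \hat\chi-P_2\hat\xi=-\tilde P_2\xi,$$

where

$$P_1=\frac{[x]_1}{[y]_1}+\frac{[x]_2}{[y]_2},\qquad \tilde P_1=P_1-\frac{2\sigma\mu}{[y]_1[y]_2},$$

$$P_2=\frac{[y]_3}{[x]_3}+\frac{[y]_4}{[x]_4},\qquad \tilde P_2=P_2-\frac{2\sigma\mu}{[x]_3[x]_4}.$$

All denominators are $1+O(\mu)$. Thus all four coefficients are $O(\mu)$, and (4.2) gives $\tilde P_1,\tilde P_2\ge2\gamma\mu-O(\mu^2)$. Consequently

$$\hat\zeta=(\tilde P_1\chi,-\tilde P_2\xi)+O(\mu^2\|\zeta\|).$$

For small $\mu$, it follows that $\|\hat\zeta\|\le C\mu\|\zeta\|$ and $\chi\hat\xi-\xi\hat\chi\ge\gamma\mu\|\zeta\|^2$.

Now $\zeta_+=(1-\alpha)\zeta+\alpha\hat\zeta$. Taking its inner product with $(\chi,-\xi)$ gives $\|\zeta_+\|\ge\gamma\alpha\mu\|\zeta\|$. Hence

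$$|1-\alpha|\,\|\zeta\|\le\|\zeta_+\|+C\alpha\mu\|\zeta\|\le(1+C/\gamma)\|\zeta_+\|.$$

Since $\mu\le1$ implies $\epsilon\le|1-\alpha|+\alpha\mu$, the lemma follows. □

Call step $k$ *long* if $r_k<\gamma/2$, and *ordinary* otherwise. The identity $r_k=\sigma_k-(\alpha_k-1)(1-\sigma_k)$ shows that a long step has $\epsilon_k>\gamma/2$. The second lemma rules out the cubic cycle when $\sigma\ne1/2$.

**Lemma 4.2** *Under the assumptions of Theorem 4.1, let $\sigma_k\equiv\sigma\ne1/2$. There is $\kappa>0$ such that, if steps $k$ and $k+1$ are ordinary and $\epsilon_k\epsilon_{k+1}\le\kappa\mu_k$, then $\mu_{k+3}\ge C^{-1}\mu_k^2$.*

**Proof:** Put $g=(1-2\sigma)Me\ne0$. Since $L=\{0\}$, Lemma 3.2 gives

$$r\,d_+=(1-\alpha)d+\alpha\mu g+O(\mu\|d\|+\mu^2). \tag{4.3}$$

The constants in $O(\cdot)$ below do not depend on $\kappa\le1$.

Step $k$ is ordinary and $\|d_k\|\le6$. Hence $\|d_{k+1}\|=O(\epsilon_k)$ and $\mu_k=O(\mu_{k+1})$. Since $\epsilon_k\ge\mu_k$, the hypothesis gives $\epsilon_{k+1}\le\kappa$. In particular, $r_{k+1}=\sigma+O(\kappa)$ and $\mu_{k+1}\le\kappa$. Applying (4.3) to step $k+1$, we obtain

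$$r_{k+1}d_{k+2}=\mu_{k+1}g+O(\epsilon_k\epsilon_{k+1}+\kappa\mu_{k+1})=\mu_{k+1}(g+O(\kappa)).$$

Therefore $d_{k+2}=\mu_{k+2}(g/\sigma^2+O(\kappa))$.

For the next step, write $r=r_{k+2}$ and $\alpha=(1-r)/(1-\sigma)$. Then $(1-\alpha)/\sigma^2+\alpha=-1/\sigma+O(r)$, so (4.3) yields

$$r\,d_{k+3}=\mu_{k+2}\big(-g/\sigma+O(\kappa)+O(r)\big).$$

Fix $\kappa$ so small that the term $O(\kappa)$ has norm at most $\|g\|/(2\sigma)$. Since $\|d_{k+3}\|\le6$, we obtain $r\ge C^{-1}\mu_{k+2}$. Finally, $\mu_{k+2}\ge\gamma^2\mu_k/4$. □

**Proof of Theorem 4.1:** Choose $\bar\mu$ so that Lemmas 3.2 and 4.1 apply. We may assume $\mu_k\to0$, since otherwise all three statements are immediate. By Lemma 4.1, $\zeta_k\ne0$ for every $k$. Put

$$\ell_k=\ln(1/\mu_k),\qquad h_k=\ln(6/\|\zeta_k\|),\qquad V_k=3h_k+\ell_k.$$

Then $\ell_k\le h_k$ and $\ell_k\to\infty$. Lemma 4.1 gives

$$\begin{aligned}&h_{k+1}\le h_k+C&&\text{for a long step},\\ &h_{k+1}\le h_k+\ell_k+C,\quad \ell_{k+1}\le\ell_k+C&&\text{for an ordinary step}.\end{aligned} \tag{4.4}$$

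If $r_k\to0$, then $\ell_k/k\to\infty$ and all late steps are long. But (4.4) then gives $\ell_k\le h_k=O(k)$. This contradiction proves statement 1.

Fix $\lambda>1$. For large $k$, each additive constant in (4.4) can be replaced by a factor $\lambda$ on the whole right-hand side. Divide the subsequent steps into blocks, each consisting of $j-1\ge0$ ordinary steps followed by a long step. There may also be a final infinite run of ordinary steps.

For a block of length $j$ starting at $k$, induction gives $h_{k+j}\le\lambda^j(h_k+(j-1)\ell_k)$. Using $\ell\le h$ at both ends of the block, we obtain

$$V_{k+j}\le4\lambda^j\big(h_k+(j-1)\ell_k\big)\le\lambda^j\max(j,4/3)\,V_k. \tag{4.5}$$

Inside a block, or in a final run, we have $\ell_{k+i}\le\lambda^iV_k$. Now $\max(j,4/3)\le3^{j/3}$ for every integer $j\ge1$. Hence $\limsup_k\ell_k^{1/k}\le\lambda3^{1/3}$. Letting $\lambda\downarrow1$ proves statement 2.

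For statement 3, note that $\max(j,4/3)\le2^{j/2}$ for every positive integer except $j=3$. It therefore suffices to improve (4.5) for blocks of length three. If $\epsilon_k\epsilon_{k+1}>\kappa\mu_k$, Lemma 4.1 gives $h_{k+3}\le h_k+\ell_k+C$. Thus

$$V_{k+3}\le4(h_k+\ell_k)+C\le2V_k+C.$$

Otherwise, Lemma 4.2 gives $\ell_{k+3}\le2\ell_k+C$, while (4.4) gives $h_{k+3}\le h_k+2\ell_k+C$. Thus

$$V_{k+3}\le3h_k+8\ell_k+C\le\tfrac{11}{4}V_k+C.$$

Since $11/4<2^{3/2}$ and $V_k\to\infty$, both cases give $V_{k+3}\le2^{3/2}V_k$ for large $k$. Statement 3 follows as before. □

The theorem also has a consequence that needs no neighborhood assumption. Suppose that on (4.1) the $\sigma_k$ stay in a compact subinterval of $(0,1)$ and the gap converges Q-superlinearly. Then (3.2) gives $\|d_k\|=O(r_k+\mu_k)\to0$, so (4.2) holds eventually for some $\gamma$. Statement 1, applied to the tails of the sequence, forces $\zeta_k=0$ for all large $k$. On this problem, the iterates must therefore land exactly on an affine set of codimension two.

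Our last result accounts for the remaining entry in the table of Section 1.

**Theorem 4.2** *Consider any problem whose primal or dual solution is not unique. Let $\sigma\in(0,1/2)$, $\gamma=\min(\sigma/2,\,1/2-\sigma)$ and $0<\beta\le\gamma/3$. There is a nonempty relatively open set of starting pairs in $\mathcal N(\beta)$ with the following property. If Algorithm 1 starts there, has $\sigma_k\equiv\sigma$, stays in $\mathcal N(\beta)$ and drives $\mu_k$ to zero, then $z_k\to z_*$ and*

$$\liminf_{k\to\infty}\|z_k-z_*\|^{1/k}\ge\frac{1-2\sigma}{2-2\sigma}>0.$$

**Proof:** For $z\in\mathcal N(\beta)$ with small $\mu$, Lemma 3.1 gives $\rho\le0.4\gamma$. Lemma 3.2 then gives $\|f'\|\le0.4\gamma\|f\|+C_3\mu$ for a constant $C_3$. If

$$\|f\|>2C_3\mu/\gamma, \tag{4.6}$$

then $\|f'\|\le\gamma\|f\|$. Since $\alpha\sigma<1$, equation (3.2) yields

$$(1-\alpha/2)\|f\|\le\|f_+\|\le(1-\alpha\sigma/2)\|f\|. \tag{4.7}$$

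Because $r\le1-\alpha/2$, condition (4.6) is inherited by the next iterate. Because $L\ne\{0\}$, it holds near any pair with $d=0$, $\|f\|=\beta/2$ and sufficiently small $\mu$. Such pairs have $\delta<\beta$ by Lemma 3.1. This provides the open set.

If $\mu_k\to0$, then (2.2) gives $\sum_k\alpha_k=\infty$. The upper bound in (4.7) shows that $f_k\to0$, so $z_k\to z_*$. The lower bound, with $\alpha_k<1/(1-\sigma)$, gives the stated inequality. □

This theorem concerns the iterates and does not exclude faster convergence of the gap. R-linear convergence of the iterates is attainable with the constant steplength $\beta\sigma/n$. Indeed, Step 1 of the proof of Theorem 3.1 shows that the iterates then stay in $\mathcal N(\beta)$ and that $\mu_k\to0$ linearly. Eventually $\|f_+\|\le(1-\alpha\sigma/2)\|f\|+C\mu$, so $f_k\to0$ R-linearly as well.

## 5 Concluding Remarks

Our results support the doubts expressed in [18] about one-step Q-superlinear convergence with persistent centering. It occurs on every problem from special starting points (Proposition 2.2). On problem (4.1), however, no choice of steplengths produces it from a generic starting pair near the solution while (4.2) is maintained.

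Over several steps the situation is different. With $\sigma=1/2$, a polynomial algorithm converges along the central path with R-order at least $3^{1/3}$, whether or not the problem is degenerate.

Two questions remain open. For $\sigma>1/2$ and nonunique solutions, we have only located the best guaranteed order between $2^{1/3}$ and $2^{1/2}$. Also, our upper bounds assume some centrality, and we have not determined what can be gained by excursions that violate (4.2). The higher-order rates are asymptotic, with constants that depend on the problem, and we make no claim about the practical efficiency of Algorithm 2.
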